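\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Statistical limits of spiked tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting mutual information and minimum mean squared error for a random tensor network observed in Gaussian noise. The network is a fixed hypergraph of $d\ge3$ independent Gaussian cores, each with one output index of growing dimension. We assume that the cores have comparable sizes, that the number of parameters is at most a constant times the number of entries, and that every proper subnetwork of two or more cores has polynomially more entries than the model has parameters. Bond dimensions may grow. Examples include tensor rings, projected entangled pair states on a torus, and tensor trains with open end bonds.

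Under these assumptions the answer depends only on parameter counts, and not on the shape of the network. With equal cores and far fewer parameters than entries, it is the formula that Perry, Wein and Bandeira predicted for a single spherical spike. With equal cores in general, some estimator beats linear shrinkage at a finite signal-to-noise ratio if and only if the limiting ratio of parameters to entries is below one. Once that ratio reaches one, the network can be coupled to a tensor of independent Gaussians with vanishing relative error.

The proof combines an exact integration by parts identity with a new comparison between posterior samples and correlated Gaussian vectors.
\end{abstract}

\section{Introduction}

The spiked tensor model \cite{rm} asks when a rank-one tensor can be recovered from Gaussian noise. For a spike drawn uniformly from the sphere, Perry, Wein and Bandeira \cite{pwb} located the threshold up to a factor tending to one with the order $d$. They also predicted its exact value by the replica method. In terms of the signal energy per parameter $s$ (their $\lambda^2/2$), the prediction is governed by the minimizer of
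\begin{equation}\label{eq:rankone}
q\;\longmapsto\; s(1-q^d)-q-\log(1-q).
\end{equation}
This has since been proved \cite{lmlkz,jlm}.

A rank-one tensor is the simplest \emph{tensor network}: a tensor obtained by contracting smaller tensors, called cores, along shared indices, called bonds. Tensor trains, tensor rings and projected entangled pair states are standard models of low-dimensional structure in numerical analysis and many-body physics \cite{oseledets,cpsv}. Their bond dimensions are often large. The overlap between two candidate signals is then a contraction of matrices that can have more entries than the signal has parameters, so methods based on a finite-dimensional overlap do not apply. This raises three questions. Our answers hold for Gaussian cores, under the size conditions of Definition~\ref{def:adm}.

\begin{itemize}
\item Is there a sharp threshold, and how does it depend on the shape of the network?

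There is one, and it does not depend on the shape. It is determined by the share of the parameters held by each core and by the ratio $\alpha$ of parameters to entries. For equal cores and $\alpha=0$ it is given by (\ref{eq:rankone}).

\item What changes when the number of parameters is comparable to the number of entries?

The part of the signal that cannot be estimated acts as additional noise. The first term of (\ref{eq:rankone}) is replaced by $\alpha^{-1}\log(1+\alpha s(1-q^d))$.

\item How large can the bonds be before the structure is of no use?

For equal cores the threshold is finite exactly when $\alpha<1$. For $\alpha\ge1$ the noiseless network is already close to a Gaussian tensor in normalized Wasserstein distance.
\end{itemize}

\paragraph{Techniques and prior work.}
The limiting mutual information is known for spiked tensors of bounded rank \cite{lmlkz,bmm,cmx,rr}; see also \cite{morsi}. The rank-one case of our formula belongs to that line of work. Growing rank has been studied mainly for matrices \cite{bkr,pbm,mkmz}, where the extensive-rank answer has a different form (Remark~\ref{rem:matrix}). For sparsely sampled sums of many rank-one tensors, a non-rigorous replica theory is given in \cite{cnyoy}. The logarithmic term in our formula is familiar from random linear estimation \cite{tanaka,rp}. There it comes from a design matrix with independent entries, which our model does not have. We know of no earlier exact result for rings or lattices with growing bonds.

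Parameter counting for tensor networks has been studied algebraically \cite{bdg}. Gaussian approximation of sums of symmetric rank-one tensors has been studied in total variation \cite{dk}, a stronger metric which requires many more terms.

Following Mourrat \cite{mourrat}, we characterize the limit by first-order differential equations. Ours differ from the usual Hamilton--Jacobi equation. There is one for each core, and it expresses the linearity of the signal in that core. To close these equations we show that posterior samples behave like correlated Gaussian vectors in certain polynomial statistics. The idea of controlling a polynomial by adding a large Gaussian vector to its argument goes back to Lata{\l}a's entropy estimates \cite{latala}. We also use the Maurey--Pisier rotation \cite{pisier}, and the relation between moments of random networks and minimal cuts \cite{hayden,hastings}.

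Our results concern estimation of the tensor with unlimited computation. We do not study efficient algorithms, detection in total variation, or recovery of individual cores without side information.

\subsection{Preliminaries}

A \emph{network} is a finite hypergraph on a vertex set $V$ of size $d$, in which each edge $e$ has a dimension $n_e\ge1$. Each vertex $v$ has one \emph{output edge}, which meets no other vertex; its dimension is $n_v$. Every other edge is a \emph{bond} and meets at least two vertices. The \emph{core} $x_v$ is a tensor with one index for each edge at $v$. All entries of all cores are independent $\cN(0,1)$.

For nonempty $R\subseteq V$, let $\partial R$ be the set of edges that meet $R$ and either are output edges or also meet $V\setminus R$. Put $\dim R=\prod_{e\in\partial R}n_e$. Multiply the cores in $R$, sum over their indices outside $\partial R$, and rescale so that each entry has variance one. This gives a tensor $X_R$ with $\dim R$ uncorrelated entries. We write
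$$N_v=\dim\{v\},\qquad N=\sum_vN_v,\qquad D=\dim V.$$
Thus $x=(x_v)\in\RR^N$ holds the parameters, and $X_V\in\RR^D$ is a tensor of order $d$. The \emph{spiked tensor network} is
$$Y=\sqrt s\,F+W,\qquad F=\sqrt{N/D}\;X_V,$$
where $W$ has independent $\cN(0,1)$ entries. Note that $\EE\|F\|^2=N$.

We fix the hypergraph and let the dimensions depend on a parameter $n\to\infty$.

\begin{definition}\label{def:adm}
A sequence of networks is \emph{admissible} if $d\ge3$ and
\begin{enumerate}[label=(\roman*)]
\item $n_v\to\infty$ and $N_v/N\to\beta_v>0$ for every $v$,
\item $N/D\to\alpha\in[0,\infty)$,
\item for some $\delta>0$ and all large $n$, we have $\dim R\ge N^{1+\delta}$ whenever $2\le|R|\le d-1$.
\end{enumerate}
It is \emph{balanced} if $\beta_v=1/d$ for every $v$.
\end{definition}

Condition (iii) says that no proper group of cores could be replaced by one unstructured core of similar size. The following networks are admissible and balanced, provided $N/D$ converges. Bonds have dimension $\chi$, and outputs have dimension $n$ unless stated otherwise.
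\begin{itemize}
\item Any $k$-regular, $k$-edge-connected graph, with $\chi^k=O(n^{d-1})$. Here $N=dn\chi^k$, and $\dim R\ge n^2\chi^k$ in (iii). Cycles give tensor rings, and discrete tori give projected entangled pair states.
\item Tensor trains with open end bonds: a path whose two end outputs have dimension $n\chi$, with $\chi\le n^{O(1)}$. Here $N=dn\chi^2$, $\dim R\ge n^2\chi^2$ and $\alpha=0$.
\item Sums of $\chi=O(n^{d-1})$ asymmetric rank-one tensors, given by one bond meeting every vertex. Here $N=dn\chi$ and $\dim R\ge n^2\chi$.
\end{itemize}

The norm $\|\cdot\|$ of a vector, matrix or tensor is the Euclidean norm of its entries, and $\|\cdot\|_\op$ is the operator norm. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$. For $q\in[0,1]^V$, put $q_V=\prod_vq_v$ and $q_{-v}=\prod_{w\ne v}q_w$. Formulas involving $1/\alpha$ are extended to $\alpha=0$ by continuity.

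\subsection{Summary of results}

Let $\varphi(q)=-q-\log(1-q)$ and
$$\Phi(s,q)=\frac1\alpha\log\big(1+\alpha s(1-q_V)\big)+\sum_v\beta_v\varphi(q_v).$$
Let $\mathrm{MMSE}_n(s)=\frac1N\EE\|F-\EE[F\mid Y]\|^2$.

\begin{theorem}[Mutual information]\label{thm:mi}
For every admissible sequence of networks and every $s\ge0$,
$$\lim_{n\to\infty}\frac1N I(x;Y)=\frac12\min_{q\in[0,1)^V}\Phi(s,q).$$
For all but countably many $s>0$, and any minimizer $q$,
$$\lim_{n\to\infty}\mathrm{MMSE}_n(s)=\frac{1-q_V}{1+\alpha s(1-q_V)}.$$
\end{theorem}

The best scalar multiple of $Y$ has limiting error $1/(1+\alpha s)$. This estimator ignores the network, so it is the natural baseline. When $\alpha=0$, beating it is the same as weak recovery of $F$. Let $P_n$ be the law of $Y$, and let $Q_n=\cN(0,(1+sN/D)\Id)$ be the Gaussian law with the same covariance.

\begin{theorem}[Threshold]\label{thm:threshold}
For an admissible sequence of networks, let
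$$\kappa=\inf_{q\in(0,1)^V}\frac{1-\exp\big(-\alpha\sum_v\beta_v\varphi(q_v)\big)}{\alpha\,q_V},\qquad s^*=\frac{\kappa}{1-\alpha\kappa}\in(0,\infty].$$
\begin{itemize}
\item If $0<s<s^*$, then $\mathrm{MMSE}_n(s)\to1/(1+\alpha s)$ and $\KL(P_n\|Q_n)=o(N)$.
\item If $s>s^*$, then $\limsup\mathrm{MMSE}_n(s)<1/(1+\alpha s)$ and $\lim\KL(P_n\|Q_n)/N>0$.
\end{itemize}
\end{theorem}

\begin{theorem}[Balanced networks]\label{thm:balanced}
Consider a balanced admissible sequence of networks.
\begin{itemize}
\item If $\alpha=0$, then $s^*=\min_{q\in(0,1)}\varphi(q)/q^d$, the threshold of (\ref{eq:rankone}).
\item In general, $s^*<\infty$ if and only if $\alpha<1$.
\item Suppose $\alpha>0$. Then $X_V$ can be coupled to a standard Gaussian $G\in\RR^D$ with $\EE\|X_V-G\|^2=o(D)$ if and only if $\alpha\ge1$.
\end{itemize}
\end{theorem}

For example, take the $n\times n\times n$ ring with entries $\Tr(A_iB_jC_k)$, where all the matrices are $\chi\times\chi$. If $\chi=o(n)$ then $s^*\approx1.456$, as for a single spike. If $\chi\sim cn$ then $\alpha=3c^2$, and the threshold is finite exactly when $c<1/\sqrt3$. For $c\ge1/\sqrt3$, a Gaussian tensor is with high probability within relative error $o(1)$ of such a ring.

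\begin{remark}\label{rem:matrix}
The condition $d\ge3$ is needed. For a product of two $n\times n$ Gaussian matrices, the limiting singular value distribution under $P_n$ differs from that under $Q_n$ for every $s>0$, as the fourth moment shows. By Talagrand's inequality \cite{talagrand}, $\KL(P_n\|Q_n)$ is then of order $N$. The formula with $d=2$ would instead give $s^*>0$.
\end{remark}

Section~\ref{sec:tools} states the main theorem, which includes side information, and explains the idea of its proof. Section~\ref{sec:consequences} deduces the three results above. Section~\ref{sec:proof} proves the main theorem, using Gaussian moment bounds from Appendix~\ref{app:moments}.

\section{Main tools}\label{sec:tools}

\subsection{Side information}\label{sec:side}

For $h\in[0,\infty)^V$, suppose that we also observe $U_v=\sqrt{h_v}\,x_v+\zeta_v$, where $\zeta$ is an independent standard Gaussian vector. Write $O=(Y,U)$. A hat denotes conditional expectation given $O$, and $\Cov$ denotes conditional covariance given $O$. Put $m=\hat x$ and
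$$f_n(s,h)=\frac1NI(x;O),\qquad M_n=\frac1N\EE\|F-\hat F\|^2,\qquad q_{v,n}=\frac1{N_v}\EE\|m_v\|^2.$$
\emph{Replicas} $x^1,x^2,\dots$ are conditionally independent samples from the posterior. Each pair $(x^l,O)$ has the law of $(x,O)$. In particular, each replica on its own is standard Gaussian.

We use the following standard facts \cite{gsv,pp,em}. Suppose that one of the observations is $\sqrt\tau\,\psi(x)$ plus standard Gaussian noise, and that $\psi$ and $\psi'$ are polynomial maps. Then the Jacobian of $\hat\psi'$ in that observation is $\sqrt\tau\Cov(\psi',\psi)$, and
\begin{equation}\label{eq:immse}
\partial_\tau I(x;O)=\tfrac12\EE\|\psi-\hat\psi\|^2,\qquad \partial_\tau\EE\|\psi'-\hat\psi'\|^2=-\EE\|\Cov(\psi',\psi)\|^2.
\end{equation}
Conditional moments of polynomials have finite moments of all orders, which justifies the integrations by parts below.

By (\ref{eq:immse}), $2\partial_sf_n=M_n$ and $2\partial_{h_v}f_n=(N_v/N)(1-q_{v,n})$. Moreover, $M_n$ is nonincreasing and $q_{v,n}$ is nondecreasing in every variable. Linear estimation gives $M_n\le1/(1+sN/D)$.

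The function $f_n$ is jointly concave. Indeed, its second derivative in a given direction is $-\frac1{2N}\EE\Tr(aCaC)\le0$, where $C$ is the conditional covariance of the vector $(F,x)$ and $a$ is a diagonal matrix encoding the direction.

Finally,
\begin{equation}\label{eq:sym}
\EE\,mm^\top=\bigoplus_vq_{v,n}\Id_{N_v}.
\end{equation}
To see this, use three symmetries of the model. Permuting the values of any index shows that the diagonal is constant on each core. Negating a whole core shows that the blocks between different cores vanish. Two entries of the same core differ in some index $e$, and we can negate the slice that contains only one of them. If $e$ is a bond, we negate the same slice in one other core at $e$. If $e$ is an output, we negate that slice of $Y$.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
For every admissible sequence of networks, $f_n$ converges locally uniformly on $[0,\infty)^{1+d}$ to
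$$f^*(s,h)=\frac12\min_{q\in[0,1)^V}\Big\{\Phi(s,q)+\sum_v\beta_vh_v(1-q_v)\Big\}.$$
\end{theorem}

\subsection{Proof idea: adding noise to the replicas}\label{sec:idea}

Fix a vertex $v$, and put $r=N_v/n_v$ and $D_v=D/n_v$. View $x_v$ as an $n_v\times r$ matrix. View $A=A(x)=X_{V\setminus v}/\sqrt{D_v}$ as a $D_v\times r$ matrix, which we call the \emph{environment} of $v$. Then $\EE\|A\|^2=r$ and
\begin{equation}\label{eq:linear}
F=\sqrt{N/N_v}\;x_vA^\top.
\end{equation}
So estimating $x_v$ is a linear regression whose design $A$ is only partly known. Integration by parts gives an exact relation between $M_n$, $q_{v,n}$ and the matrix
$$\Sigma=\EE\big[(A-\hat A)(A-\hat A)^\top\mid O\big].$$
If $\Sigma$ is close to a known multiple of the identity, this relation becomes a differential equation for the limit of $f_n$.

The trace and the norm of $\Sigma$ are expressed by two polynomials evaluated at replicas. For $\xi=(\xi^1,\dots,\xi^4)\in(\RR^N)^4$ and $A_l=A(\xi^l)$, let
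$$T_2(\xi)=\frac1r\Tr(A_1A_2^\top),\qquad T_4(\xi)=\frac1r\Tr(A_1A_2^\top A_3A_4^\top).$$
Both are affine in each coordinate of $\xi$. Condition (iii) enters only through the next proposition, which is proved in Appendix~\ref{app:moments}.

\begin{proposition}\label{prop:net}
For an admissible sequence of networks, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $k\ge1$, $\EE\Tr(A^\top A)^k\lesssim r$. In particular $\EE\|A\|_\op^4\le N^{o(1)}$.
\item There is $\eta>0$ with the following property. Let $T\in\{T_2,T_4\}$, and let $\xi^1,\dots,\xi^4$ be standard Gaussian vectors with an arbitrary joint law. Then, uniformly in that law,
$$\EE\|\nabla^jT(\xi)\|^2\lesssim\begin{cases}N^{-1}&j=1,2,\\ N^{-1-\eta}&j\ge3.\end{cases}$$
\item Suppose in addition that $\xi$ is jointly Gaussian, that different cores are independent, and that $\EE\,\xi^l_w(\xi^{l'}_w)^\top=\rho_w^{ll'}\Id$. With $\rho^{ll'}=\prod_{w\ne v}\rho_w^{ll'}$,
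$$\EE T_2=\rho^{12},\qquad \EE T_4=\rho^{14}\rho^{23}+\frac r{D_v}\rho^{12}\rho^{34}+o(1).$$
\end{enumerate}
\end{proposition}

We do not know the joint law of the replicas, but part (b) applies to them anyway. It says that the Hessian of $T$ barely changes when $\xi$ is replaced by $z=\xi+tG$, even if $t$ is a small power of $N$. So $\nabla T(\xi)$ is close to an affine function of $\xi$ whose coefficients depend only on $z$. On the other hand, $z$ carries only $o(N)$ nats of information about $\xi$. Away from phase transitions, this is too little to bias a bounded quadratic form in the replicas. Together these facts give an approximate Gaussian integration by parts formula for $T$. It follows that $\EE T$ has its Gaussian value.

\section{Thresholds and parameter counting}\label{sec:consequences}

In this section we assume Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
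The first claim is the case $h=0$. The functions $f_n(\cdot,0)$ are concave, so for $s>0$ every limit point of $\mathrm{MMSE}_n(s)$ is a supergradient of $2f^*(\cdot,0)$. By the envelope theorem, these supergradients form the convex hull of the values
\begin{equation}\label{eq:envelope}
\partial_s\Phi(s,q)=\frac{1-q_V}{1+\alpha s(1-q_V)}
\end{equation}
over the compact set of minimizers $q$. For all but countably many $s$ there is only one supergradient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Since $\varphi(q)\ge q^2/2$, we have $\sum_v\beta_v\varphi(q_v)\ge c\,q_V$ for some $c>0$. Hence $\kappa>0$. Letting every $q_v\to1$ gives $\alpha\kappa\le1$. Rearranging the inequality $\Phi(s,q)<\Phi(s,0)$ shows that it has a solution if and only if $s/(1+\alpha s)>\kappa$, that is, $s>s^*$.

For $s<s^*$ we therefore have $2f^*(s,0)=\Phi(s,0)$, whose derivative is $1/(1+\alpha s)$. For $s>s^*$ every minimizer has $q_V>0$, so (\ref{eq:envelope}) is smaller than $1/(1+\alpha s)$. The claims about relative entropy follow from
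$$\KL(P_n\|Q_n)=\frac D2\log(1+sN/D)-I(x;Y).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
The function $y\mapsto\varphi(e^y)=\sum_{k\ge2}e^{ky}/k$ is convex. So for fixed $q_V$, the sum $\sum_v\varphi(q_v)$ is smallest when the $q_v$ are equal. This gives the first claim.

For $\alpha>0$, it also shows that $s^*<\infty$ if and only if $1-q^d<(e^q(1-q))^\alpha$ for some $q\in(0,1)$. If $\alpha<1$, this holds for $q$ near $1$. If $\alpha\ge1$, it never holds, because
$$(e^q(1-q))^\alpha\le e^q(1-q)\le(1+q+q^2)(1-q)=1-q^3\le1-q^d.$$

Let $\mathcal W_2$ denote quadratic Wasserstein distance, and suppose $\alpha\ge1$. Talagrand's inequality \cite{talagrand} states that $\mathcal W_2(\mu,\cN(0,\Id))^2\le2\KL(\mu\|\cN(0,\Id))$. Thus, for every fixed $s$, the law of $Y/\sqrt{1+sN/D}$ is within $o(\sqrt D)$ of $\cN(0,\Id)$. The mean squared distance from this vector to $X_V$ is at most $2D/(1+sN/D)$. Letting $n\to\infty$ and then $s\to\infty$ gives the coupling.

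Conversely, suppose the coupling exists. For signals $S_t=S_0+t(S_1-S_0)$ in standard Gaussian noise, the mutual information has derivative $\EE\langle S_t-\hat S_t,S_1-S_0\rangle$, and $\EE\|S_t-\hat S_t\|^2\le D$. So mutual information is $\sqrt D$-Lipschitz in $\mathcal W_2$ (compare \cite{pw}). Hence $I(x;Y)/N$ tends to the Gaussian value $\Phi(s,0)/2$ for every $s$. This means $s^*=\infty$, so $\alpha\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Overview}

The functions $f_n$ are concave and uniformly Lipschitz, and they vanish at the origin. We pass to a subsequence on which they converge locally uniformly to some $f$. It suffices to show that $f=f^*$.

Call $(s,h)\in(0,\infty)^{1+d}$ \emph{regular} if $f$ is differentiable there. Almost every point is regular. By concavity,
\begin{equation}\label{eq:regular}
\nabla f_n(s_n,h_n)\to\nabla f(s,h)\quad\text{whenever $(s_n,h_n)$ tends to a regular point $(s,h)$.}
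\end{equation}
Put $M=\limsup M_n$ and $q_v=\limsup q_{v,n}$; these are limits at regular points. We will show that for every $v$, almost everywhere,
\begin{equation}\label{eq:pde}
\cR_v(M,q):=sM-s(1-\alpha sM)(1-q_{-v})-\beta_v\big(q_v-h_v(1-q_v)\big)=0.
\end{equation}
We then show that these equations determine $f$.

\subsection{An exact identity}

Let $S=\sqrt sF$ and $H=\Id-\Cov(S,S)$. For a coordinate $j$ of $x_v$, let $B_j=\partial S/\partial x_j$ and $\Gamma_j=\Cov(B_j,S)$. Sums over $j$ run over the coordinates of $x_v$.

\begin{lemma}\label{lem:identity}
For all $n$, $s$, $h$ and $v$,
$$sNM_n=\sum_j\EE\Tr\big(H\Cov(B_j,B_j)\big)+N_v\big(q_{v,n}-h_v(1-q_{v,n})\big)-\sum_j\EE\Tr\Gamma_j^2.$$
\end{lemma}

\begin{proof}
Put $b=\sum_j\EE\langle\hat B_j,\Cov(S,x_j)\rangle$. Integrate by parts in $x_j$, with $W$ and $\zeta$ fixed. This gives $\EE x_jm_j=\EE\langle B_j,\Cov(S,x_j)\rangle+h_v\EE\Cov(x_j,x_j)$, so
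$$b=N_v\big(q_{v,n}-h_v(1-q_{v,n})\big).$$
Next, $S=\sum_jx_jB_j$, where $B_j$ does not depend on $x_v$. Also $sNM_n=\EE\langle S,Y-\hat S\rangle$. The same integration by parts gives
\begin{equation}\label{eq:ibp1}
sNM_n=\sum_j\EE\,B_j^\top HB_j-h_vb=\sum_j\EE\Tr\big(H\Cov(B_j,B_j)\big)+\sum_j\EE\,\hat B_j^\top H\hat B_j-h_vb.
\end{equation}

Now integrate by parts under the posterior. Its negative log-density has $x_j$-derivative $(1+h_v)x_j-\sqrt{h_v}U_j-\langle W,B_j\rangle$, where $W=Y-S$. With test function $S-\hat S$, we get
$$\hat B_j=(1+h_v)\Cov(S,x_j)+\Cov(S,S)\hat B_j-\EE\big[(S-\hat S)\langle W,B_j-\hat B_j\rangle\mid O\big].$$
Therefore
\begin{equation}\label{eq:ibp2}
\sum_j\EE\,\hat B_j^\top H\hat B_j=(1+h_v)b-\sum_j\EE\big[\langle\hat B_j,S-\hat S\rangle\langle W,B_j-\hat B_j\rangle\big].
\end{equation}
In the last expectation, integrate by parts in $W$, with $x$ and $\zeta$ fixed. It becomes
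$$\EE\Big[(S-\hat S)^\top\Gamma_j(B_j-\hat B_j)-\hat B_j^\top\Cov(S,S)(B_j-\hat B_j)-\langle\hat B_j,S-\hat S\rangle\Tr\Gamma_j\Big].$$
Given $O$, the first term has mean $\Tr\Gamma_j^2$ and the other two have mean zero. Now combine (\ref{eq:ibp1}) and (\ref{eq:ibp2}).
\end{proof}

\subsection{Stability and decoupling}

We first show that the posterior mean is stable under any small change of the data that preserves its law.

\begin{lemma}\label{lem:stable}
Let $(s,h)$ be regular. Let $O$ and $\tilde O$ each have the law of the observation, and suppose $\|O-\tilde O\|/\sqrt N\to0$ in probability. Then their posterior means satisfy $\EE\|m-\tilde m\|^2=o(N)$.
\end{lemma}

\begin{proof}
Let $\mu$ and $\tilde\mu$ be the two posteriors. They lie in an exponential family with statistic $\psi(x)=(S,(\sqrt{h_v}x_v)_v)$, so
$$\KL(\tilde\mu\|\mu)+\KL(\mu\|\tilde\mu)=\langle O-\tilde O,\hat\psi(O)-\hat\psi(\tilde O)\rangle.$$
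Since $\EE\|\hat\psi\|^2\lesssim N$, this is $o(N)$ on an event of probability $1-o(1)$. Let $\bar\mu$ equal $\tilde\mu$ on that event and $\mu$ elsewhere, and let $\bar m$ be its mean. Then $\EE\,\KL(\bar\mu\|\mu)=o(N)$. Also $\EE\|\bar m-\tilde m\|^2=o(N)$, because $\EE\|m\|^4\lesssim N^2$.

Fix $0<\epsilon<\min_vh_v$. We may regard $U$ as a sufficient statistic for two observations with independent noise,
$$U^-_v=\sqrt{h_v-\epsilon}\,x_v+\zeta_v^-,\qquad U^+=\sqrt\epsilon\,x+\zeta^+.$$
Construct $(x,U^-,U^+)$ to be conditionally independent of $\tilde O$ given $O$. By sufficiency, $\EE[x\mid O,\tilde O,U^-]=m$. Let $\mu^-$ be the posterior given $(Y,U^-)$, and let $m^-$ be its mean. By (\ref{eq:regular}), the quantity $\omega(\epsilon)=\limsup_n\EE\|m-m^-\|^2/N$ tends to zero with $\epsilon$.

Fix $\theta\in(0,1)$ and put $c=(1-\theta)m^-$. Bayes' rule gives
$$\mu(dx')=Z^{-1}\exp\Big(\epsilon\langle x-c,x'-c\rangle+\sqrt\epsilon\langle\zeta^+,x'-c\rangle-\frac\epsilon2\|x'-c\|^2\Big)\mu^-(dx').$$
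Here $Z$ is the likelihood ratio of the conditional law of $U^+$ given $(Y,U^-)$ against $\cN(\sqrt\epsilon c,\Id)$, so $\EE\log Z\ge0$. The exponential of the last two terms has mean one over $\zeta^+$. By Jensen's inequality,
$$\EE\log\int e^{-\epsilon\langle x-c,x'-c\rangle}\mu(dx')\le0.$$
The entropy inequality $\int g\,d\bar\mu\le\KL(\bar\mu\|\mu)+\log\int e^gd\mu$ now yields $\EE\langle x-c,\bar m-c\rangle\ge-o(N)$. Hence
$$\EE\langle m-c,\tilde m-c\rangle\ge-o(N).$$
Replace $c$ by $(1-\theta)m$, at a cost of $(C\sqrt{\omega(\epsilon)}+o(1))N$. Since $m$ and $\tilde m$ have the same law, $\EE\langle m,m-\tilde m\rangle=\frac12\EE\|m-\tilde m\|^2$. We obtain
$$\limsup_n\frac1{2N}\EE\|m-\tilde m\|^2\le\theta+\frac{C\sqrt{\omega(\epsilon)}}\theta.$$
Let $\epsilon\to0$ and then $\theta\to0$.
\end{proof}

In the next two lemmas, $\xi=(x^{l_1},\dots,x^{l_4})$ is a list of replicas, with repetitions allowed. Let $Q=\EE\,\xi\xi^\top$. Its blocks equal $\Id$ for equal replicas and (\ref{eq:sym}) for distinct ones, so $\|Q\|_\op\le4$. Let $G\sim\cN(0,\Id_{4N})$ and $\gamma\sim\cN(0,Q)$ be independent of each other and of everything else.

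\begin{lemma}\label{lem:decouple}
Let $(s,h)$ be regular. Let $t=N^a$ for a fixed $a>0$, and put $\Lambda=(\xi+tG,\gamma)$. For any sequence of $\Lambda$-measurable vectors $g$ and matrices $K$ with $\EE\|g\|^2\lesssim N$ and $\|K\|_\op\lesssim1$,
$$\EE\langle\xi,g\rangle=o(N),\qquad \EE\langle\xi,K\xi\rangle=\EE\Tr(KQ)+o(N).$$
\end{lemma}

\begin{proof}
We have $I(\Lambda;\xi,O)\le\EE\|\xi\|^2/(2t^2)=2N/t^2$. The squared norm of the mean of a distribution is at most twice its relative entropy from $\cN(0,\Id)$. So $\EE\|\EE[x^l\mid\Lambda]\|^2\le4N/t^2$ for each replica in the list. This proves the first claim.

Now treat one of these replicas as the true signal $x$. Let $y=(x,W,\zeta)$, which is standard Gaussian, and write $(x,O)=\Psi(y)$. By (\ref{eq:linear}) and Proposition~\ref{prop:net}(a), $\EE\|\nabla\Psi(y)\|_\op^2\le N^{o(1)}$. Take a fresh copy $y'$ and put $y_\theta=y\cos\theta+y'\sin\theta$. Then $y_\theta$ and its derivative $\dot y_\theta$ are independent standard Gaussians, and $I(\dot y_\theta;y_\theta,\Lambda)\le I(y;\Lambda)$. Thus $\EE\|\EE[\dot y_\theta\mid y_\theta,\Lambda]\|^2\le4N/t^2$. For any $1$-Lipschitz function $\phi_\Lambda$ depending on $\Lambda$, it follows that
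$$\big|\EE\phi_\Lambda(\Psi(y))-\EE\phi_\Lambda(\Psi(y'))\big|=\Big|\int_0^{\pi/2}\EE\langle\nabla(\phi_\Lambda\circ\Psi)(y_\theta),\dot y_\theta\rangle\,d\theta\Big|\le\frac{N^{1/2+o(1)}}t.$$
Apply Kantorovich--Rubinstein duality conditionally on $\Lambda$. We obtain a copy $(\tilde x,\tilde O)$ of $(x,O)$ that is independent of $\Lambda$ and satisfies $\EE\|(x,O)-(\tilde x,\tilde O)\|=o(\sqrt N)$. Fourth moments give $\EE\|x-\tilde x\|^2=o(N)$, and Lemma~\ref{lem:stable} gives $\EE\|m-\tilde m\|^2=o(N)$. So for each $N\times N$ block $K'$ of $K$,
$$\EE\langle x,K'x\rangle=\EE\Tr K'+o(N),\qquad \EE\langle m,K'm\rangle=\EE\Tr\big(K'\,\EE[mm^\top]\big)+o(N).$$

The first equation handles blocks that join equal replicas. For $l\ne l'$, the conditional mean of $x^l$ given $(O,\Lambda,x^{l'})$ is a posterior mean in which each $h_v$ has been increased by at most $4/t^2$. By (\ref{eq:regular}), it is within $o(\sqrt N)$ of $m$ in $L^2$. Applying this to $x^l$ and then to $x^{l'}$ gives $\EE\langle x^l,K'x^{l'}\rangle=\EE\langle m,K'm\rangle+o(N)$. The second equation then handles the remaining blocks.
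\end{proof}

\subsection{Comparison with Gaussian replicas}

\begin{lemma}\label{lem:gauss}
At a regular point, $\EE T(\xi)=\EE T(\gamma)+o(1)$ for $T\in\{T_2,T_4\}$.
\end{lemma}

\begin{proof}
For $u\in(0,1)$, put $p(\xi)=T(\sqrt u\,\xi+\sqrt{1-u}\,\gamma)$. Each of the four blocks of the argument is standard Gaussian, so the derivatives of $p$ at $\xi$ obey the bounds of Proposition~\ref{prop:net}(b). Integration by parts in $\gamma$ gives
$$\frac d{du}\EE\,p(\xi)=\frac1{2u}\Big(\EE\langle\xi,\nabla p(\xi)\rangle-\EE\Tr\big(Q\nabla^2p(\xi)\big)\Big).$$
The right side is $O(u^{-1/2})$ uniformly in $n$. By dominated convergence, it suffices to show that the bracket tends to zero for fixed $u$.

Let $t=N^{\eta/(10d)}$, $z=\xi+tG$ and $K=\nabla^2p(z)$. The polynomial $p$ has degree at most $4d$ and is affine in each coordinate. So contracting $\nabla^jp(\xi)$ with $i$ copies of $G$ gives a tensor whose mean squared norm, over $G$, is $i!\,\|\nabla^jp(\xi)\|^2$. Taylor expansion around $\xi$ then shows that
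$$\EE[K\mid\xi,\gamma]=\nabla^2p(\xi),\qquad\EE\|K\|^2\lesssim1/N.$$
In the expansion of $\nabla p(z)-tKG$, the terms involving $\nabla^2p(\xi)$ cancel. Since $tG=z-\xi$, we get
\begin{equation}\label{eq:affine}
\nabla p(\xi)=\big(\nabla p(z)-Kz\big)+K\xi+\varrho,\qquad\EE\|\varrho\|^2\lesssim t^{8d}N^{-1-\eta}=o(1/N).
\end{equation}

Fix $L>1$, and let $P$ project onto the eigenvectors of $K$ with eigenvalue larger than $L/N$ in absolute value. Then $\EE\Tr P\lesssim N/L^2$, so Lemma~\ref{lem:decouple} gives $\EE\|P\xi\|^2\lesssim N/L^2+o(N)$. Hence
$$|\EE\langle P\xi,\nabla p(\xi)\rangle|\lesssim1/L+o(1),\qquad|\EE\Tr(QPK)|\lesssim\frac NL\EE\|K\|^2\lesssim1/L,$$
with constants independent of $L$.

On the complement, (\ref{eq:affine}) reads $(\Id-P)\nabla p(\xi)=g+K_0\xi+(\Id-P)\varrho$. Here $g$ and $K_0=(\Id-P)K$ are functions of $(z,\gamma)$. We have $\|K_0\|_\op\le L/N$, and solving for $g$ gives $\EE\|g\|^2\lesssim L^2/N$. Lemma~\ref{lem:decouple}, applied to $Ng$ and $NK_0$, gives
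$$\EE\langle\xi,(\Id-P)\nabla p(\xi)\rangle=\EE\Tr(QK_0)+o(1).$$
So the bracket is $O(1/L)+o(1)$. Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\subsection{The limiting equations}

Fix $v$, and recall $A$, $r$ and $\Sigma$ from Section~\ref{sec:idea}. In terms of replicas,
\begin{align*}
\EE\Tr\Sigma&=r\big(1-\EE T_2(x^1,x^2,x^3,x^4)\big),\\
\EE\|\Sigma\|^2&=r\,\EE\big[T_4(x^1,x^1,x^2,x^2)-2T_4(x^1,x^1,x^2,x^3)+T_4(x^1,x^2,x^3,x^4)\big].
\end{align*}
At a regular point, apply Lemma~\ref{lem:gauss} and Proposition~\ref{prop:net}(c). The term $\rho^{14}\rho^{23}$ is the same in all three copies of $T_4$, so it cancels. We find
$$\EE\Tr\Sigma=r(1-q_{-v})+o(r),\qquad\EE\|\Sigma\|^2=\frac{r^2}{D_v}(1-q_{-v})^2+o(r).$$
Put $\Delta=\Sigma-(\EE\Tr\Sigma/D_v)\Id$. Since $r/D_v=N_v/D$ is bounded, $\EE\|\Delta\|^2=o(r)$ at regular points. At every point, $\EE\|\Delta\|^2\le\EE\|AA^\top\|^2\lesssim r$. So $\EE\|\Delta\|^2/r\to0$ in $L^1_{\rm loc}$ as a function of $(s,h)$.

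Write $j=(i,a)$ with $i\le n_v$ and $a\le r$. By (\ref{eq:linear}), $B_j$ is zero outside row $i$, and that row is $\sqrt{sN/N_v}$ times column $a$ of $A$. Therefore
$$\sum_j\Cov(B_j,B_j)=\frac{sN}{N_v}\,\Id_{n_v}\otimes\Sigma,\qquad\sum_j|\Tr\Gamma_j^2|\le\frac{s^2N}{N_v}\|\Cov(A,F)\|^2.$$
The second bound holds because $\Tr\Gamma_j^2$ involves only the covariance of column $a$ of $A$ with row $i$ of $F$. Also $\EE\Tr H=D-sNM_n$ and $\EE\Tr\Delta=0$. Dividing Lemma~\ref{lem:identity} by $N$ gives
$$sM_n=s\Big(1-\frac{sN}DM_n\Big)\frac{\EE\Tr\Sigma}r+\frac{N_v}N\big(q_{v,n}-h_v(1-q_{v,n})\big)+\mathrm{err}_n,$$
where
$$|\mathrm{err}_n|\le s^2\Big(\frac{\EE\|\Cov(F,F)\|^2}{N_v}\Big)^{1/2}\Big(\frac{\EE\|\Delta\|^2}r\Big)^{1/2}+s^2\,\frac{\EE\|\Cov(A,F)\|^2}{N_v}.$$
By (\ref{eq:immse}), for every $h$,
$$\int_0^\infty\EE\|\Cov(F,F)\|^2ds\le N,\qquad\int_0^\infty\EE\|\Cov(A,F)\|^2ds\le r=\frac{N_v}{n_v}.$$
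Since $n_v\to\infty$, Cauchy--Schwarz shows that $\mathrm{err}_n\to0$ in $L^1_{\rm loc}$. At regular points, $\mathrm{err}_n\to\cR_v(M,q)$. This proves (\ref{eq:pde}).

\subsection{Uniqueness}

Call a continuous concave function $f$ on $[0,\infty)^{1+d}$ a \emph{monotone solution} if $f(0,h)=\frac12\sum_v\beta_v\log(1+h_v)$ and there are functions $M$ and $q_v$ on $(0,\infty)^{1+d}$ such that:
\begin{itemize}
\item $0\le M\le1/(1+\alpha s)$ and $0\le q_v\le1$;
\item $M$ is nonincreasing and each $q_v$ is nondecreasing in every variable;
\item almost everywhere, $2\partial_sf=M$, $2\partial_{h_v}f=\beta_v(1-q_v)$, and (\ref{eq:pde}) holds for every $v$.
\end{itemize}
We have shown that the limit $f$ is a monotone solution.

So is $f^*$. It is a minimum of concave functions, and its value at $s=0$ is a direct computation. Its objective is submodular in $q$ and has decreasing differences between $q$ and $(s,h)$, because $sq_{-v}/(1+\alpha s(1-q_V))$ is nondecreasing in $s$ and $q$. Hence the largest minimizer $q$ is nondecreasing in $(s,h)$ \cite{topkis}. Take this $q$, and define $M$ by (\ref{eq:envelope}). When every $h_v>0$, the minimizer is interior and satisfies
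$$\beta_v\Big(\frac{q_v}{1-q_v}-h_v\Big)=s(1-\alpha sM)\,q_{-v}.$$
Multiplying by $1-q_v$ and using $M=(1-\alpha sM)(1-q_V)$ gives (\ref{eq:pde}).

The next lemma therefore completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}
Any two monotone solutions $f$ and $g$ satisfy $g\le f$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $s_0,\epsilon,c>0$ such that $g-f-\epsilon/(s_0-s)>2c$ at some interior point with $s<s_0$. Constants $C$ below are uniform over $s\le s_0$, all $h$, and small $\tau>0$.

Let $g_\tau(s,h)$ be the average of $g$ over $(s,h)+[0,\tau]^{1+d}$. This function is $C^1$. Its derivatives are given by the averages $M^g$ and $q^g$ of the functions attached to $g$, and $M^g\le1/(1+\alpha s)$. Harris's inequality says that nondecreasing functions of independent variables are nonnegatively correlated. So the average of $(1-\alpha sM)q_{-v}$, with $s$ held fixed in the first factor, is at least $(1-\alpha sM^g)q^g_{-v}$. Averaging (\ref{eq:pde}) gives
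\begin{equation}\label{eq:sub}
\cR_v(M^g,q^g)\le C\tau\qquad\text{for every }v.
\end{equation}

Since $g_\tau-f\le s/2+C\tau$, the function
$$g_\tau-f-\frac\epsilon{s_0-s}-\sum_v\Big(\tau h_v+\frac{\tau^2}{h_v}\Big)$$
attains its maximum on $[0,s_0)\times(0,\infty)^d$. For small $\tau$ the maximum exceeds $c$, so it is attained at a point with $s\ge c$. There the concave function $f$ is touched from below by a $C^1$ function, so it is differentiable. Its gradient is then the limit of nearby gradients. Thus the values $(M^f,q^f)$ read off from this gradient satisfy (\ref{eq:pde}) and the bounds above. The first-order conditions give
\begin{equation}\label{eq:first}
M^g-M^f\ge2\epsilon/s_0^2,\qquad\beta_v(q_v^g-q_v^f)=2\tau^2/h_v^2-2\tau.
\end{equation}

Suppose that $h_v\ge\sqrt\tau$ for some $v$. Then $(1+h_v)(q_v^g-q_v^f)\le C\tau$ and $q^g_{-v}\ge q^f_{-v}-C\tau$. Since $1-\alpha sM^f\ge0$, this gives $\cR_v(M^f,q^g)\ge-C\tau$. As $\partial_M\cR_v\ge s$, we get $\cR_v(M^g,q^g)\ge2c\epsilon/s_0^2-C\tau$. This contradicts (\ref{eq:sub}) when $\tau$ is small.

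So $h\to0$ as $\tau\to0$. Pass to subsequential limits of $s$, $M^f$, $M^g$, $q^f$ and $q^g$, keeping the same names. By (\ref{eq:first}), $q^g\ge q^f$ coordinatewise and $M^g>M^f$. Put $E=s(1-(1+\alpha s)M)$, so that $E^f>E^g\ge0$. With $\bar s=s/(1+\alpha s)$, the inequality $\cR_v\le0$ at $h=0$ is equivalent to
\begin{equation}\label{eq:corner}
E\ge\frac{\bar s\,q_{-v}-\beta_vq_v}{1-\alpha\bar s\,q_{-v}}.
\end{equation}
For every $v$, this holds for $g$, and it holds with equality for $f$. Since $E^f>0$, all the numerators for $f$ are positive, and so every $q_w^f$ is positive.

Choose $v$ to minimize $\theta=q_v^g/q_v^f\ge1$. Then $q_{-v}^g\ge\theta q_{-v}^f$. In (\ref{eq:corner}), the numerator for $g$ is therefore at least $\theta$ times that for $f$, and the denominator is positive and no larger. Hence $E^g\ge E^f$, a contradiction.
\end{proof}

\appendix

\section{Moment bounds for networks}\label{app:moments}

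Here we prove Proposition~\ref{prop:net}. Admissibility gives $\dim R\gtrsim N$ for every nonempty $R\subseteq V$.

\subsection{Wick expansion and cuts}

For pairings $\sigma,\sigma'$ of $2k$ objects, let $\dist(\sigma,\sigma')$ be $k$ minus the number of blocks in their join. This is the least number of switches of two pairs needed to turn one into the other, so it is a metric.

Fix an \emph{outer} pairing, and assign a pairing $\sigma_u$ to each vertex $u$. For an edge $e$, let $\cS_e$ be the set of pairings of the vertices it meets, together with the outer pairing if $e$ is an output. Let $\ell_e$ be $k$ minus the number of blocks in the join of $\cS_e$. Then $\ell_e$ is at least the diameter of $\cS_e$. Put
$$\Omega(\sigma)=\prod_en_e^{\ell_e}.$$

For $\emptyset\ne R\subseteq R'\subseteq V$, the tensor $X_{R'}$ is obtained from $X_R$ by contracting with the cores in $R'\setminus R$. Let $L=L_{R,R'}$ be this linear map, scaled so that $\EE\|L\|^2=1$. In $\Tr(L^\top L)^k$ there are $2k$ copies of $L$. One pairing $\pi$ matches their column indices, another pairing $\pi'$ matches their row indices, and $\dist(\pi,\pi')=k-1$. Take $\pi'$ as the outer pairing. Wick's formula gives
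\begin{equation}\label{eq:wick}
\EE\Tr(L^\top L)^k=\sum_\sigma\Omega(\sigma)^{-1},
\end{equation}
where $\sigma_u=\pi$ on $R$, $\sigma_u=\pi'$ outside $R'$, and $\sigma_u$ ranges over all pairings on $R'\setminus R$. Indeed, each index $e$ of $L$ has one free value per block of the join of $\cS_e$, and contributes $n_e^{-k}$ to the normalization. All other edges have $\ell_e=0$.

For $1\le j\le k-1$, let $R_j=\{u:\dist(\sigma_u,\pi')\ge j\}$. Then $R\subseteq R_j\subseteq R'$. By the triangle inequality, an edge $e$ lies in $\partial R_j$ for at most $\ell_e$ values of $j$. Hence
\begin{equation}\label{eq:cuts}
\Omega(\sigma)\ge\prod_{j=1}^{k-1}\dim R_j.
\end{equation}

\paragraph{Proof of (a).} We have $L_{\{v\},V}=(\Id_{n_v}\otimes A)/\sqrt{N_v}$. So (\ref{eq:wick}) and (\ref{eq:cuts}) give $n_vN_v^{-k}\,\EE\Tr(A^\top A)^k\lesssim N^{1-k}$, as required.

\paragraph{Proof of (c).} The formula for $T_2$ is immediate. For $T_4$, the expansion gives $N_v\sum_\sigma\Omega(\sigma)^{-1}$, with each term weighted by a product of correlations. Here $\sigma_v=\{12,34\}$, and the outer pairing is $\{14,23\}$. If all other vertices take the outer pairing, then $\Omega=N_v$. If they all take $\sigma_v$, then $\Omega=D$. These are the two stated terms.

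If they all take $\{13,24\}$, then $\Omega\ge\dim(V\setminus v)$. In every other case, one of the sets $\{u:\sigma_u=\sigma_v\}$ and $\{u:\sigma_u\ne\{14,23\}\}$ has size between $2$ and $d-1$, and $\ell_e=1$ on its boundary. So each remaining term has $\Omega\ge N^{1+\delta}$.

\subsection{Operator norms}

For nonempty $R\subseteq V\setminus v$, write $L_R=L_{R,V\setminus v}$. Conditionally on the cores outside $R$, the entries of $A$ have mean zero and covariance matrix $rL_RL_R^\top$.

\begin{lemma}\label{lem:op}
For every fixed $k$, $(\EE\|L_R\|_\op^{2k})^{1/k}\lesssim N^{-1}$ if $|R|=1$, and $(\EE\|L_R\|_\op^{2k})^{1/k}\lesssim N^{-1-\delta/2}$ if $|R|\ge2$.
\end{lemma}

\begin{proof}
We may take $k$ large and even. If $|R|\ge2$, every $R_j$ has $\dim R_j\ge N^{1+\delta}$, and the claim follows from (\ref{eq:wick}) and (\ref{eq:cuts}).

Let $R=\{w\}$, so that $\EE L_R^\top L_R=\Id/N_w$. Center each factor $L_R^\top L_R$ in (\ref{eq:wick}). By inclusion--exclusion, this keeps exactly those $\sigma$ for which each pair of $\pi'$ is missing from some $\sigma_u$ with $u\notin\{v,w\}$. One such $\sigma_u$ misses at least $k/d$ pairs, so $\dist(\sigma_u,\pi')\ge k/(2d)$. Thus $\{u,w\}\subseteq R_j\subseteq V\setminus v$ for $j\le k/(2d)$. By (\ref{eq:cuts}),
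$$\EE\Tr(N_wL_R^\top L_R-\Id)^k\lesssim N^{1-\delta\lfloor k/(2d)\rfloor},$$
which tends to zero when $k$ is large.
\end{proof}

\subsection{An eighth moment}

\begin{lemma}\label{lem:cube}
Fix $w\ne v$. Let $\Xi_1,\dots,\Xi_4$ be copies of $A$ that use independent versions of the core $w$ and share all other cores. Then
$$\EE\big[\Tr(\Xi_1\Xi_2^\top\Xi_3\Xi_4^\top)^2\big]\lesssim r^2N^{-1-\delta/3}.$$
\end{lemma}

\begin{proof}
There are eight copies. Let $\pi_1$ be the outer pairing, which matches rows, and let $\pi_2$ match columns. Let $\pi_3$ match each copy to its twin in the other trace. These three pairings are the three edge directions of a cube, and they are at mutual distance $2$. The expectation equals $r^2N_v^2\sum_\sigma\Omega(\sigma)^{-1}$, where $\sigma_v=\pi_2$ and $\sigma_w=\pi_3$. We must show that $\Omega(\sigma)\gtrsim N^{3+\delta/3}$.

For $a\in\{0,1\}$, let $\mathcal B_i(a)$ be the ball of radius $a$ around $\pi_i$. Say that $e$ \emph{crosses} a ball if $\cS_e$ has elements both inside and outside it. Let $c_e(a)$ count the balls of radius $a$ that $e$ crosses, and put $\Omega_a=\prod_en_e^{c_e(a)}$.

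For $i=2,3$, the edges crossing $\mathcal B_i(a)$ form the boundary of $\{u:\sigma_u\in\mathcal B_i(a)\}$. This set contains exactly one of $v$ and $w$. For $i=1$, they form the boundary of $\{u:\sigma_u\notin\mathcal B_1(a)\}$, which contains both. So $\Omega_0\gtrsim N^3$. Also $\Omega_1\gtrsim N^{3+\delta}$ if some $u\notin\{v,w\}$ has $\sigma_u$ within distance $1$ of some $\pi_i$.

We claim that $\ell_e\ge c_e(0)$, and that equality implies $c_e(1)\le c_e(0)$. This is clear if $\cS_e$ has one element. Otherwise $\ell_e\ge1$, and $c_e(0)$ is the number of $\pi_i$ in $\cS_e$. Two of the $\pi_i$ have a join with two blocks, and all three have a join with one block. This gives the inequality. For the equality cases, note that an element of $\mathcal B_j(1)$ shares at least two pairs with $\pi_j$.
\begin{itemize}
\item Suppose $\ell_e=c_e(0)=1$, with $\pi_i\in\cS_e$. Every element of $\cS_e$ agrees with $\pi_i$ outside a common set of four points, so $e$ does not cross $\mathcal B_i(1)$. It can cross $\mathcal B_j(1)$ only if those points form a face with directions $i$ and $j$. This happens for at most one $j$.
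\item Suppose $\ell_e=c_e(0)=2$, with $\pi_i,\pi_j\in\cS_e$. Every element of $\cS_e$ refines the join of $\pi_i$ and $\pi_j$. It therefore shares no pair with the third direction, and $e$ does not cross the third ball.
\end{itemize}
The case $c_e(0)=3$ is trivial, so the claim holds.

Let $Z$ be the product of $n_e$ over the edges with $\ell_e>c_e(0)$. The claim gives $\Omega\ge\Omega_0Z$ and $\Omega_1\le\Omega_0Z^3$. Hence $\Omega^3\ge\Omega_0^2\Omega_1$. This finishes the proof unless every $u\notin\{v,w\}$ has $\sigma_u$ at distance at least $2$ from every $\pi_i$.

In that case, each edge of $\partial(V\setminus\{v,w\})$ has $\ell_e\ge2$, and has $c_e(0)=1$ unless it meets both $v$ and $w$. Let $b$ be the product of the dimensions of the edges meeting both. Since $d\ge3$,
$$N\lesssim\dim(V\setminus\{v,w\})\le Zb,\qquad N^{1+\delta}\le\dim\{v,w\}\le N_vN_w/b.$$
So $Z\gtrsim N^\delta$ and $\Omega\gtrsim N^{3+\delta}$.
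\end{proof}

\subsection{Proof of (b)}

A \emph{slot} is a core $w\ne v$ in one of the copies $A_l$ that appear in $T$. For a set $J$ of slots, let $T_J$ be the value of $T$ after these slots are replaced by fresh independent Gaussian cores. Since $T$ is linear in each slot,
$$\EE\|\nabla^jT(\xi)\|^2=j!\sum_{|J|=j}\EE T_J^2.$$
We keep the notation $A_l$ for the copies after replacement. Each still has the law of $A$.

Suppose that $J$ meets copy $l$ in a nonempty set $R$ of cores. Write $T_J=\langle A_l,\Theta\rangle/r$, where $\Theta$ is the product of the other one or three copies. H\"older's inequality for Schatten norms and part (a) give $\EE\|\Theta\|^4\lesssim r^2$. Integrating over the fresh cores of copy $l$, we get
$$\EE T_J^2\le\frac1r\EE\big[\|L_R\|_\op^2\|\Theta\|^2\big]\lesssim(\EE\|L_R\|_\op^4)^{1/2}.$$
By Lemma~\ref{lem:op}, this is always $O(1/N)$, and it is $O(N^{-1-\delta/2})$ if $|R|\ge2$.

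It remains to treat $T=T_4$ when at least three copies have exactly one replaced core. By the symmetries of the trace, we may assume that these include copies $1$, $2$ and $3$. Condition on $\xi$ and $A_4$, and write $\EE'$ for the conditional expectation. We have $rT_J=\langle A_2^\top A_3,A_1^\top A_4\rangle$, and the two factors are conditionally independent. Let $C_{23}$ and $C_{14}$ be the conditional second moment matrices of their entries. Then
$$r^2\,\EE'T_J^2=\Tr(C_{23}C_{14})\le\|C_{23}\|\,\|C_{14}\|.$$

The conditional covariance of $A_1$ is $rL_RL_R^\top$ with $|R|=1$, and it has rank at most $N$. So $\|C_{14}\|\le r\sqrt N\,\|A_4\|_\op^2\|L_R\|_\op^2$. Part (a) and Lemma~\ref{lem:op} give $\EE\|C_{14}\|^2\le r^2N^{-1+o(1)}$.

Let $\tilde A_2$ and $\tilde A_3$ be conditionally independent copies of $A_2$ and $A_3$. Let $C_l$ be the conditional second moment matrix of $A_l\tilde A_l^\top$. Then
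$$\|C_{23}\|^2=\EE'\langle A_2^\top A_3,\tilde A_2^\top\tilde A_3\rangle^2=\EE'\langle A_2\tilde A_2^\top,A_3\tilde A_3^\top\rangle^2\le\|C_2\|\,\|C_3\|.$$
Each $C_l$ depends on the single Gaussian vector $\xi^l$, and $\EE\|C_l\|^2$ is exactly the expectation in Lemma~\ref{lem:cube}. Hence $\EE\|C_{23}\|^2\lesssim r^2N^{-1-\delta/3}$. By Cauchy--Schwarz, $\EE T_J^2\le N^{-1-\delta/6+o(1)}$. This proves (b) with $\eta=\delta/7$. \qed

\end{document}
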